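\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\bary}{Bary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dv}{div}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sharp Sparsity Rates for Geometric Coding\\ in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometrically regularized Wasserstein dictionary learning writes a probability measure as a barycenter of dictionary atoms and penalizes the use of distant atoms, in order to obtain sparse coefficients. We determine how much sparsity can be guaranteed for a fixed dictionary on the cube $[0,1]^d$. Suppose the atoms have densities at most $M>1$, the data point has density between $1/M$ and $M$, and it has an exact code on which the regularizer is at most $r$. We prove that the worst-case squared reconstruction error of the best $k$-sparse code is of order $k^{-1}\min\{r,\sqrt r\,k^{-1/d}\}$. The upper and lower bounds match up to constants depending only on $d$ and $M$. Both rest on a two-sided estimate: under these density bounds, the reconstruction error of every code is comparable to an explicit convex quadratic form. No regularity of the transport maps is assumed. We also show that the uniform bound on the atoms cannot be dropped when $d\ge2$. For every $m\ge3$, there are $m$ positive bounded densities that have the uniform measure as a barycenter, while every barycenter that omits one of them is at distance at least $1/500$ from it.
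\end{abstract}

\section{Introduction}

A representation of data is most useful when few of its coefficients are active. For convex combinations of vectors, two classical facts say when this is possible. Carath\'eodory's theorem gives exact representations with $d+1$ atoms in $\R^d$. Maurey's lemma gives squared error $O(1/k)$ with $k$ atoms for bounded dictionaries in any Hilbert space \citep{pisier}.

When the data are probability measures, convex combinations are naturally replaced by Wasserstein barycenters, which leads to \emph{Wasserstein dictionary learning} \citep{schmitz}. To make the coefficients sparse, \citet{mueller22} introduced the \emph{geometric sparse regularizer}. For a data point $\mu$ and a dictionary $\D=\{\D_j\}_{j=1}^m$, their coding problem is to minimize
\begin{equation}\label{eq:J}
J_\rho(\lam)=W_2^2(\bary(\D,\lam),\mu)+\rho\sum_{j=1}^m\lambda_jW_2^2(\D_j,\mu)
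\end{equation}
over probability vectors $\lam$. They show that minimizing the regularizer subject to exact reconstruction is a linear program, that the regularizer alone has a $1$-sparse minimizer, and that in experiments the coefficients concentrate as $\rho$ grows. These results do not say how many atoms an accurate reconstruction requires, or what a small value of the regularizer contributes. The classical facts do not answer this either, because Wasserstein space is infinite-dimensional and, for $d\ge2$, curved.

This paper determines the best guarantee of this kind. We consider a fixed dictionary on a cube, and barycenters without entropic smoothing.

\textbf{Summary of Contributions:} Assume that all densities are bounded above by a fixed constant and that the density of $\mu$ is bounded below by its reciprocal. If $\mu$ has an exact code with regularizer at most $r$, we construct a $k$-sparse code with squared error $O(k^{-1}\min\{r,\sqrt r\,k^{-1/d}\})$. We also construct dictionaries on which no $k$-sparse code does better (Theorem \ref{thm:rate}). The main tool shows that, under the same bounds, the nonconvex term in \eqref{eq:J} is within a constant factor of the quadratic form behind the linear program of \citet{mueller22} (Theorem \ref{thm:error}). Finally, we show that the qualitative assumptions of that paper give no sparsity guarantee at all when $d\ge2$: removing any one of $m$ atoms can cost a constant independent of $m$ (Theorem \ref{thm:dense}).

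\textbf{Notations and Preliminaries:} Let $Q=[0,1]^d$ and let $\Delta^m$ be the probability simplex in $\R^m$. A \emph{code} is an element of $\Delta^m$. It is \emph{$k$-sparse} if it has at most $k$ nonzero entries, and \emph{exact} if $\bary(\D,\lam)=\mu$. We identify absolutely continuous measures with their densities. The Euclidean norm is $|\cdot|$, the Hessian is $\nabla^2$, and $\Delta$ without a superscript is the Laplacian. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $d$ and the density bound $M$.

\section{Background and Related Work}

\textbf{Sparse Convex Combinations:} For a dictionary in general position in $\R^d$, the Euclidean form of the regularizer selects a Delaunay simplex, and hence an exact $(d+1)$-sparse code \citep{tankala,mueller24}. In Hilbert space, Maurey's rate improves for compact dictionaries \citep{makovoz}. For indicators of half-spaces the sharp squared error is $k^{-1-1/d}$ \citep{siegel}, an exponent familiar from half-space discrepancy \citep{alexander}. This theory is the model for the linear part of our argument.

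\textbf{Optimal Transport:} The squared distance $W_2^2(\mu,\nu)$ is the minimum of $\E|X-Y|^2$ over $X\sim\mu$ and $Y\sim\nu$. The barycenter $\bary(\D,\lam)$ minimizes $\nu\mapsto\sum_j\lambda_jW_2^2(\D_j,\nu)$, and is unique for absolutely continuous atoms \citep{agueh}. If $\mu$ is absolutely continuous, the optimal coupling of $\mu$ and $\D_j$ is given by the gradient $T_j$ of a convex potential \citep{brenier}. Define
\[
c_j=W_2^2(\D_j,\mu),\qquad A_{jl}=\int\langle T_j-\id,\,T_l-\id\rangle\,d\mu .
\]
The regularizer is then $\cc^T\lam$, and $\lam^T\A\lam=\|\sum_j\lambda_jT_j-\id\|_{L^2(\mu)}^2$.

\textbf{Barycentric Coding:} Building on \citet{panaretos}, \citet{werenski} showed that $\lam$ is exact if and only if $\lam^T\A\lam=0$. Their assumptions, also used by \citet{mueller22}, are called \textbf{A1}--\textbf{A3}. On a bounded convex domain they ask that each density be bounded above and away from zero. For inexact codes, \citet{werenski} relate $\lam^T\A\lam$ to the reconstruction error for compatible measures and for Gaussians. \citet{do} give algorithms for best $k$-term barycentric approximation. Recent work treats greedy barycentric approximation on the line \citep{dusson} and sparse dictionary learning after linearization \citep{mallery}.

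\textbf{Stability of Barycenters:} Sampling $k$ atoms from an exact code gives a $k$-sparse code, so rates for empirical barycenters are sparsity guarantees. For atoms with densities bounded above and below on convex supports, \citet[Theorem 1.7]{carlier} obtain expected error $O(k^{-1/30})$ in $W_2$. They assume no lower bound on the barycenter, whereas we do, and we assume none on the atoms. Squared error $O(1/k)$ is known for suitably bi-Lipschitz transport maps \citep{legouic}. The variance inequality of \citet{chewi} and the estimates of \citet{li} assume strongly convex potentials. We assume neither property.

\section{Limits of Geometric Sparse Coding}

We work under a quantitative form of \textbf{A1}--\textbf{A3}, in which the atoms are allowed to vanish.

\begin{definition}
Let $M>1$. The pair $(\D,\mu)$ is \emph{$M$-bounded} if all of its measures are supported in $Q$, every $\D_j\le M$, and $1/M\le\mu\le M$ on $Q$.
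\end{definition}

\textbf{The Sharp Rate:} Since $c_j\le d$, only regularizer values in $(0,d]$ need to be considered. All three theorems below are proved in the appendices.

\begin{theorem}\label{thm:rate}
Let $d\ge1$, $M>1$, $k\in\mathbb N$ and $r\in(0,d]$, and put
\[
\mathcal E(k,r)=\frac1k\min\left\{r,\ \sqrt r\,k^{-1/d}\right\}.
\]
\begin{enumerate}
\item[(a)] Let $(\D,\mu)$ be $M$-bounded, with any number of atoms, and let $\lam$ be an exact code with $\cc^T\lam\le r$. Then there is a $k$-sparse code $\lam'$ with $\cc^T\lam'\le\cc^T\lam$ and
\[W_2^2(\bary(\D,\lam'),\mu)\lesssim\mathcal E(k,r).\]
\item[(b)] There is an $M$-bounded pair in which $\mu$ is uniform, the $m\le8^dk$ atoms are smooth and positive on $Q$, every $c_j\le r$, and the uniform code is exact, such that every $k$-sparse code $\lam'$ satisfies
\[W_2^2(\bary(\D,\lam'),\mu)\gtrsim\mathcal E(k,r).\]
\end{enumerate}
\end{theorem}

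Part (b) constrains every code, so no choice of regularizer or algorithm can improve part (a). For $r$ of order one, the sharp rate is $k^{-1-1/d}$. The benefit of a small regularizer has two regimes: the error scales like $\sqrt r$ while $r\ge k^{-2/d}$, and like $r$ below that threshold. Part (a) asserts that a good sparse code exists, and Section \ref{sec:alg} constructs it. It does not assert that minimizers of \eqref{eq:J} are sparse.

\textbf{Reconstruction Error and the Gram Matrix:} To prove Theorem \ref{thm:rate}, we need to control barycenters whose transport maps may be irregular. The next result does this for all codes at once.

\begin{theorem}\label{thm:error}
If $(\D,\mu)$ is $M$-bounded, then every $\lam\in\Delta^m$ satisfies
\[
\lam^T\A\lam\ \le\ W_2^2(\bary(\D,\lam),\mu)\ \lesssim\ \lam^T\A\lam .
\]
\end{theorem}

The left inequality is a short consequence of nonnegative curvature. The right one is the difficult part. A single potential can be flat along long segments, and mass can slide along them at no cost. But when $\lam^T\A\lam$ is small, the Hessians of the potentials average to approximately the identity. At most locations and scales, most atoms therefore resist such motion. The set of atoms that do so changes with the location and the scale, and we use the heat flow to add their contributions without a logarithmic loss.

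\begin{corollary}\label{cor}
Let $(\D,\mu)$ be $M$-bounded.
\begin{enumerate}
\item[(i)] For any $\rho\ge0$, a minimizer $\hat\lam\in\Delta^m$ of the convex function $\lam^T\A\lam+\rho\,\cc^T\lam$ satisfies $J_\rho(\hat\lam)\lesssim\inf J_\rho$.
\item[(ii)] If $\lam$ is exact and $\hat\lam$ is the empirical distribution of $k$ independent draws from $\lam$, then
\[\frac{\cc^T\lam}{k}\le\E\,W_2^2(\bary(\D,\hat\lam),\mu)\lesssim\frac{\cc^T\lam}{k}.\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:error}, the two objectives in (i) are comparable. In (ii), $\lam^T\A\lam=0$ and $A_{jj}=c_j$, so $\E\,\hat\lam^T\A\hat\lam=\cc^T\lam/k$.
\end{proof}

Up to a constant, the linear program of \citet{mueller22} thus selects the exact code that is best approximated by random sampling.

\textbf{No Sparsity Without a Uniform Bound:} On the line, quantile functions embed Wasserstein space in a Hilbert space, so Maurey's lemma applies to any dictionary on $[0,1]$. In the plane the situation is different.

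\begin{theorem}\label{thm:dense}
Let $d\ge2$, $m\ge3$ and $\delta>0$, and let $\mu$ be uniform on $Q$. There are $m$ atoms on $Q$, each bounded above and away from zero, such that $\mu$ has an exact code, $\max_jc_j-\min_jc_j\le\delta$, and
\[
W_2(\bary(\D,\lam),\mu)\ge\tfrac1{500}\qquad\text{for every code $\lam$ with a zero entry.}
\]
\end{theorem}

These dictionaries satisfy \textbf{A1}--\textbf{A3}. Given $\rho>0$, choose $\delta$ with $\rho\delta<500^{-2}$. The exact code then has a smaller value of $J_\rho$ than every code with a zero entry, so every minimizer of \eqref{eq:J} uses all $m$ atoms.

\section{Sparsification Algorithm}\label{sec:alg}

The codes in Theorem \ref{thm:rate}(a) preserve the regularizer and the low frequencies of $\sum_j\lambda_jT_j$ exactly, while changing the high frequencies little. We obtain them by partial coloring \citep{beck}, in a spectral form like that of \citet{larsen}.

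The input is a code $\lam$, vectors $y_1,\dots,y_m$ in a Hilbert space, a linear map $L:\R^m\to\R^p$, and an integer $k\ge8(p+2)$. Put $\beta=\sum_j\lambda_j\|y_j\|$ and start from $w=\lam$. While $w$ has $S>k$ nonzero entries, repeat the following steps.
\begin{enumerate}
\item Let $I$ consist of the $\lceil S/2\rceil$ indices in the support of $w$ with the smallest values of $w_j\|y_j\|$.
\item Let $E$ be the space of $x\in\R^I$ with two properties. First, replacing $w_j$ by $w_j(1+x_j)$ for $j\in I$ preserves $Lw$, $\sum_jw_j$ and $\sum_jw_j\|y_j\|$. Second, $x$ is orthogonal to the eigenvectors of the Gram matrix of $(w_jy_j)_{j\in I}$ whose eigenvalues exceed $16\beta^2/S^2$.
\item Take a vertex $x$ of $E\cap[-1,1]^I$, with its sign chosen so that it has at least as many entries $-1$ as $+1$. Make the replacement.
\end{enumerate}

\begin{proposition}\label{prop:alg}
The algorithm returns a $k$-sparse code $\lam'$ with $L\lam'=L\lam$ and
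\[\Big\|\sum_j(\lambda_j'-\lambda_j)y_j\Big\|\le\frac{62\,\beta}{\sqrt k}.\]
\end{proposition}

\section{Conclusion}

For $M$-bounded pairs on a cube, an exact code with regularizer at most $r$ guarantees a $k$-sparse code with squared error of order $\mathcal E(k,r)$, and nothing better. In dimension two and higher, the guarantee disappears if the atoms have no uniform density bound.

\textbf{Future Work:} The upper bounds use reflection in the faces of the cube, and we do not know whether they hold on every convex domain. We have not determined the optimal dependence on $M$, or the sharp rate when $\mu$ is allowed to vanish. Entropic barycenters and learned dictionaries are also outside the scope of our results.

\appendix

\section{Potentials and Reflection}\label{app:prelim}

Let the atoms be supported in $Q$ with densities at most $M$, and discard those with zero weight. By \citet[Proposition 3.8 and Theorem 5.1]{agueh}, the barycenter $\nu=\bary(\D,\lam)$ is absolutely continuous, and there are convex functions $\psi_j$ with $(\nabla\psi_j)_\#\nu=\D_j$ and
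\begin{equation}\label{eq:AC}
\sum_j\lambda_j\psi_j(x)\le\tfrac12|x|^2\quad\text{on }\R^d,\text{ with equality $\nu$-a.e.}
\end{equation}
At $\nu$-almost every point all the $\psi_j$ are twice differentiable in the sense of Alexandrov. There, \eqref{eq:AC} gives $\sum_j\lambda_j\nabla\psi_j=\id$ and $\sum_j\lambda_j\nabla^2\psi_j\preceq I$. The first relation shows that $\nu$ is supported in $Q$. The second shows that some $j$ has $\tr\nabla^2\psi_j\le d$, and hence $\det\nabla^2\psi_j\le1$. The Jacobian equation $\nu=\D_j(\nabla\psi_j)\det\nabla^2\psi_j$ holds $\nu$-a.e. \citep{mccann}, so
\begin{equation}\label{eq:nuM}
\nu\le M .
\end{equation}

Call a finite convex function \emph{admissible} if it is a supremum of affine functions with slopes in $Q$. Replace a potential by the supremum of its affine minorants with slopes in $Q$. This can only lower it, and it changes neither its value nor its gradient at points where the gradient exists and lies in $Q$. We may therefore take all potentials to be admissible, and \eqref{eq:AC} still holds.

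Let $\T=\R^d/2\mathbb Z^d$. We extend functions on $Q$ to $\T$ by reflection in the faces of $Q$, keeping their names. Let $\mathcal S$ be the set of functions $f$ on $\T$ such that $f+\frac12|x|^2$ is convex on $\R^d$.

\begin{lemma}\label{lem:reflect}
If $\varphi$ is admissible, the extension $f$ of $(\varphi-\frac12|x|^2)|_Q$ belongs to $\mathcal S$. If $(\nabla\varphi)_\#\mu=\gamma$ for densities on $Q$, then $(\id+\nabla f)_\#\mu=\gamma$ on $\T$.
\end{lemma}

\begin{proof}
On $Q$ we have $f(x)=\sup_{y\in Q}\{s(y)-\frac12|x-y|^2\}$ for some $s:Q\to[-\infty,\infty)$. Among the reflected copies of $y\in Q$, the closest to $x\in Q$ is $y$ itself. The extension is therefore $\sup_{y\in\R^d}\{s(y)-\frac12|x-y|^2\}$, and adding $\frac12|x|^2$ gives a supremum of affine functions. The second claim holds because $\id+\nabla f$ commutes with the reflections.
\end{proof}

Below, $\|\cdot\|$ denotes the norm of $L^2(\T)$ unless stated otherwise. Fourier coefficients are taken in the orthonormal basis indexed by $\xi\in\pi\mathbb Z^d$. We write $P_\tau=e^{\tau\Delta}$ for the heat semigroup and $\cof$ for the cofactor matrix.

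\section{Proof of Theorem \ref{thm:error}}

We start with two estimates for the heat flow. The first uses the Bellman function method \citep{nazarov,petermichl}.

\begin{lemma}\label{lem:bellman}
Let $v:\T\to\R^d$ and $w:\T\to[1,\infty)$ be bounded and measurable. Then
\[
\int_0^\infty\!\!\int_\T\frac{|\nabla P_\tau v|^2}{(P_\tau w)^{3/2}}\,dx\,d\tau\le10\int_\T\frac{|v|^2}{w}\,dx .
\]
\end{lemma}

\begin{proof}
For $W\ge1$, put $b(W)=W+\sqrt W$ and $B(G,W)=|G|^2/b(W)$. Setting $Y=sG/b$, the second derivative of $B$ in the direction $(\zeta,s)$ is
\[
\frac1b\Big(2|\zeta|^2-4b'\langle Y,\zeta\rangle+(2b'^2-bb'')|Y|^2\Big)\ \ge\ \frac{-2b''}{2b'^2-bb''}\,|\zeta|^2\ \ge\ \frac{|\zeta|^2}{10\,W^{3/2}} .
\]
The first inequality minimizes over $Y$. The second uses $b'\le\frac32$, $-b''=\frac14W^{-3/2}$ and $-bb''\le\frac12$. Integration by parts now gives
\[
-\frac{d}{d\tau}\int_\T B(P_\tau v,P_\tau w)\ge\frac1{10}\int_\T\frac{|\nabla P_\tau v|^2}{(P_\tau w)^{3/2}} .
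\]
By Cauchy--Schwarz, $0\le B(P_\tau v,P_\tau w)\le P_\tau(|v|^2/w)$. Integrating in $\tau$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cof}
If $f\in\mathcal S$ is smooth and $\Phi=f+\frac12|x|^2$ is uniformly convex, then pointwise
\[P_\tau(\tr\cof\nabla^2\Phi)\lesssim(P_{d\tau}\Delta\Phi)^{d-1}.\]
\end{lemma}

\begin{proof}
We work on $\R^d$ and do not use periodicity. We first claim that
\begin{equation}\label{eq:localcof}
\int_{B(y,1)}\tr\cof\nabla^2\Phi\lesssim\Big(\int_{B(y,3)}\Delta\Phi\Big)^{d-1}.
\end{equation}
By homogeneity, assume that the integral on the right is $1$. Since $|\nabla^2\Phi|\le\Delta\Phi$, two applications of the Poincar\'e inequality let us subtract an affine function so that $\|\Phi\|_{L^1(B(y,3))}\lesssim1$. Convexity then gives $|\nabla\Phi|\lesssim1$ on $B(y,1)$. Now $\tr\cof\nabla^2\Phi\le\det(I+\nabla^2\Phi)$. The integral of this determinant over $B(y,1)$ is the volume of $(\id+\nabla\Phi)(B(y,1))$, which is $\lesssim1$. This proves \eqref{eq:localcof}.

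After replacing $\Phi$ by $\Phi(x+\sqrt\tau\,\cdot)/\tau$, it suffices to prove the lemma at the origin with $\tau=1$. Let $\theta=P_d\Delta\Phi(0)$. Then $\int_{B(y,3)}\Delta\Phi\lesssim\theta\,e^{(|y|+3)^2/(4d)}$. Averaging \eqref{eq:localcof} over $y$ gives
\[
P_1(\tr\cof\nabla^2\Phi)(0)\lesssim\theta^{d-1}\int_{\R^d}\exp\Big(-\frac{(|y|-1)_+^2}{4}+\frac{(d-1)(|y|+3)^2}{4d}\Big)dy\lesssim\theta^{d-1}.\qedhere
\]
\end{proof}

The next lemma measures the contribution of a single atom. Its proof interpolates the potentials linearly, as in \citet{delalande}.

\begin{lemma}\label{lem:flux}
Let $f_0,f_1\in\mathcal S$, and let $\mu_0,\mu_1,\gamma$ be nonnegative densities on $\T$ with $\gamma\le M$ and $(\id+\nabla f_i)_\#\mu_i=\gamma$ for $i=0,1$. Put
\[\sigma=\mu_1-\mu_0,\qquad \theta_\tau=2d+\Delta P_{d\tau}(f_0+f_1)\ge0,\qquad q=\tfrac32(d-1).\]
Then
\[
\int_0^\infty\!\!\int_\T\frac{|P_\tau\sigma|^2}{(1+\theta_\tau)^q}\,dx\,d\tau\lesssim\int_\T(f_0-f_1)\,\sigma\,dx .
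\]
\end{lemma}

\begin{proof}
Let $\Phi_i=f_i+\frac12|x|^2$. Since $\gamma$ is absolutely continuous, $\mu_i=(\nabla\Phi_i^*)_\#\gamma$, where $\Phi_i^*$ is the Legendre transform.

Suppose first that $\Phi_0$ and $\Phi_1$ are smooth and uniformly convex. Put $u=f_1-f_0$, $\Phi_t=\Phi_0+tu$ and $z_t=(\nabla\Phi_t)^{-1}$. Differentiating in $t$ gives $\dot z_t=-((\nabla^2\Phi_t)^{-1}\nabla u)\circ z_t$. For smooth $\zeta$ on $\T$, a change of variables yields
\[
\int\zeta\sigma=\int_0^1\!\!\int\langle\nabla\zeta(z_t),\dot z_t\rangle\,\gamma\,dx\,dt=-\int\langle\nabla\zeta,a\nabla u\rangle,\qquad a=\int_0^1\gamma(\nabla\Phi_t)\cof\nabla^2\Phi_t\,dt .
\]
Thus $\sigma=\dv v$ with $v=a\nabla u$. Taking $\zeta=-u$ gives $\int(f_0-f_1)\sigma=\int\langle a\nabla u,\nabla u\rangle$.

Let $w=1+\int_0^1\tr\cof\nabla^2\Phi_t\,dt$. The matrix $a$ is positive semidefinite with $\tr a\le Mw$, so
\[\int\frac{|v|^2}{w}\le M\int\langle a\nabla u,\nabla u\rangle=M\int(f_0-f_1)\sigma .\]
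Since $0\le P_{d\tau}\Delta\Phi_t\le\theta_\tau$, Lemma \ref{lem:cof} gives $P_\tau w\lesssim(1+\theta_\tau)^{d-1}$. Also $|P_\tau\sigma|^2\le d\,|\nabla P_\tau v|^2$. The claim now follows from Lemma \ref{lem:bellman}.

In general, keep $\gamma$ fixed and replace $f_i$ by $(1-\kappa)P_\kappa f_i$. The resulting potentials are smooth and uniformly convex, and they converge uniformly to $\Phi_i$ as $\kappa\to0$. Their Legendre transforms also converge uniformly, so the gradients of these transforms converge almost everywhere. The corresponding measures therefore converge weakly to $\mu_i$. Hence the right side of the inequality converges, and the integrand on the left converges pointwise. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Let $\nu=\bary(\D,\lam)$ and $F=\sum_j\lambda_jW_2^2(\D_j,\cdot)$. Discard the atoms with zero weight.

\emph{Left inequality.} Let $(Y,Z)$ be an optimal coupling of $\nu$ and $\mu$. Since $\sum_j\lambda_j\nabla\psi_j(Y)=Y$,
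\[
F(\mu)\le\sum_j\lambda_j\E|\nabla\psi_j(Y)-Z|^2=F(\nu)+W_2^2(\nu,\mu).
\]
With $\bar T=\sum_j\lambda_jT_j$, we also have the descent inequality of \citet{alvarez}:
\[
F(\mu)=\sum_j\lambda_j\E|T_j(Z)-\bar T(Z)|^2+\E|\bar T(Z)-Z|^2\ge F(\bar T_\#\mu)+\lam^T\A\lam .
\]
Since $F(\bar T_\#\mu)\ge F(\nu)$, the left inequality follows.

\emph{Right inequality.} Write $T_j=\nabla\varphi_j$. Let $f_j,\tilde f_j\in\mathcal S$ be obtained from $\varphi_j,\psi_j$ by Lemma \ref{lem:reflect}, and put
\[
h=\sum_j\lambda_jf_j,\qquad U=-\sum_j\lambda_j\tilde f_j,\qquad\sigma=\nu-\mu .
\]
Then $\|\nabla h\|^2\le2^dM\,\lam^T\A\lam$. By \eqref{eq:AC}, $U\ge0$ and $\int U\nu=0$.

We next bound $\nabla U$. Let $\Psi=\sum_j\lambda_j\psi_j$, let $x\in Q$ be a point of differentiability, and put $p=\nabla\Psi(x)$. Convexity and \eqref{eq:AC} give $\Psi(x)+\langle p,p-x\rangle\le\Psi(p)\le\frac12|p|^2$. This rearranges to $|\nabla U|^2\le2U$. Since $\mu\ge1/M$,
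\begin{equation}\label{eq:U}
\|\nabla U\|^2\le2M\int_\T U\mu .
\end{equation}

Apply Lemma \ref{lem:flux} to $f_j$ and $\tilde f_j$ with $\gamma=\D_j$, and sum with weights $\lambda_j$. The function $\theta\mapsto(1+\theta)^{-q}$ is convex. With $g_\tau=\Delta P_{d\tau}(h-U)$, Jensen's inequality therefore gives
\begin{equation}\label{eq:avg}
\int_0^\infty\!\!\int_\T\frac{|P_\tau\sigma|^2}{(1+2d+g_\tau)^q}\lesssim\int_\T(h+U)\sigma=\int_\T h\sigma-\int_\T U\mu .
\end{equation}
Where $|g_\tau|\le1$, the denominator is at most $(2d+2)^q$. Elsewhere, \eqref{eq:nuM} and $\mu\le M$ give $|P_\tau\sigma|^2\le M^2\le M^2g_\tau^2$. By Parseval's identity,
\[
\|\sigma\|_{-1}^2:=\sum_{\xi\ne0}\frac{|\hat\sigma(\xi)|^2}{|\xi|^2}=2\int_0^\infty\|P_\tau\sigma\|^2d\tau,\qquad\int_0^\infty\|g_\tau\|^2d\tau=\frac{\|\nabla(h-U)\|^2}{2d}.
\]
So there are constants $C_1,C_2$, depending only on $d$ and $M$, with
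\[
\|\sigma\|_{-1}^2\le C_1\Big(\int_\T h\sigma-\int_\T U\mu\Big)+C_2\big(\|\nabla h\|^2+\|\nabla U\|^2\big).
\]
The first bracket is nonnegative by \eqref{eq:avg}, so we may enlarge $C_1$ to be at least $2MC_2$. By \eqref{eq:U}, the terms involving $U$ can then be dropped. Since $\int h\sigma\le\|\nabla h\|\,\|\sigma\|_{-1}$, we conclude that $\|\sigma\|_{-1}\lesssim\|\nabla h\|$.

Finally, \citet[Theorem 1]{peyre} states that
\[
W_2(\mu,\nu)\le2\sup\Big\{\int\zeta\,d(\nu-\mu):\ \int|\nabla\zeta|^2d\mu\le1\Big\}.
\]
Reflecting $\zeta|_Q$ and using $\mu\ge1/M$, we see that the supremum is $\lesssim\|\sigma\|_{-1}$. Hence $W_2^2(\mu,\nu)\lesssim\|\nabla h\|^2\lesssim\lam^T\A\lam$.
\end{proof}

\section{Proof of Proposition \ref{prop:alg} and Theorem \ref{thm:rate}(a)}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Consider one iteration and let $s=|I|$. The identity $\sum_jw_j\|y_j\|=\beta$ is maintained throughout, so $w_j\|y_j\|\le2\beta/S$ for $j\in I$. The Gram matrix has trace at most $4s\beta^2/S^2$, and thus at most $s/4$ eigenvalues above $16\beta^2/S^2$. Also $p+2\le k/8\le s/4$. Hence $\dim E\ge s/2$.

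A vertex of $E\cap[-1,1]^I$ has at least $\dim E$ entries equal to $\pm1$. So at least $s/4\ge S/8$ weights become zero, and none becomes negative. The change in $\sum_jw_jy_j$ has squared norm at most $16\beta^2|x|^2/S^2\le16\beta^2/S$.

The values of $S$ all exceed $k$, and each is at most $7/8$ of the previous one. The total change therefore has norm at most $4\beta k^{-1/2}/(1-\sqrt{7/8})\le62\beta/\sqrt k$.
\end{proof}

Let $\Pi_K$ be the projection onto the frequencies with $\max_i|\xi_i|\le K$. The next lemma is the source of the factor $\sqrt r$.

\begin{lemma}\label{lem:tail}
If $f\in\mathcal S$ and $K>0$, then $\|\nabla f-\Pi_K\nabla f\|^2\lesssim\|\nabla f\|/K$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$ and $s>0$. Let $u=\partial_if$ and $u_s=u(\cdot+se_i)$, so that $u_s-u\ge-s$ almost everywhere. The function $g=u_s|u_s|-u|u|$ has mean zero. It satisfies $|g|\ge\frac12(u_s-u)^2$, and its negative part satisfies $g_-\le s(|u_s|+|u|)$. Hence
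\[
\sum_\xi2(1-\cos s\xi_i)\,\xi_i^2|\hat f(\xi)|^2=\|u_s-u\|^2\le4\int g_-\le8s\|u\|_{L^1}.
\]
Average over $s\in[0,2/K]$. When $|\xi_i|>K$, the average of $\cos s\xi_i$ is at most $\frac12$. Therefore $\sum_{|\xi_i|>K}\xi_i^2|\hat f(\xi)|^2\le8\|u\|_{L^1}/K$. To finish, sum over $i$ and use $|\xi|^2\le d\max_i\xi_i^2$ and $\|u\|_{L^1}\lesssim\|\nabla f\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
If $k<32\cdot2^d$, use the single atom with the smallest $c_j$. Its squared error and its regularizer are both at most $\cc^T\lam\le r$, and $r\lesssim\mathcal E(k,r)$.

Otherwise let $K=(k/32)^{1/d}-1\gtrsim k^{1/d}$. Let $f_j\in\mathcal S$ be the reflected potential of $T_j$, so that $\|\nabla f_j\|^2\lesssim c_j$. Since $\lam$ is exact, Theorem \ref{thm:error} gives $\sum_j\lambda_j\nabla f_j=0$.

Apply Proposition \ref{prop:alg} with
\[y_j=\nabla f_j-\Pi_K\nabla f_j,\qquad Lw=\Big(\cc^Tw,\ \sum_jw_j\Pi_Kf_j\Big).\]
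Here $p\le1+(K+1)^d=1+k/32$, so $k\ge8(p+2)$. By Lemma \ref{lem:tail} and Jensen's inequality,
\[
\beta^2\le\sum_j\lambda_j\|y_j\|^2\lesssim\sum_j\lambda_j\min\{c_j,\sqrt{c_j}/K\}\le\min\{r,\sqrt r/K\}.
\]
The output satisfies $\cc^T\lam'=\cc^T\lam$ and $\sum_j\lambda_j'\nabla f_j=\sum_j(\lambda'_j-\lambda_j)y_j$. Thus $\lam'^T\A\lam'\lesssim\beta^2/k\lesssim\mathcal E(k,r)$, and Theorem \ref{thm:error} gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}(b)}

In this appendix $\|\cdot\|$ is the norm of $L^2(Q)$. We first build potentials with smoothed kinks along well separated hyperplanes.

\begin{lemma}\label{lem:ridge}
For every $n\ge1$ there are $n^d$ functions $G_j\in C_c^\infty((0,1)^d)$ and a constant $C$, depending only on $d$, such that
\[
|\nabla G_j|\le C,\qquad\nabla^2G_j\succeq-CI,\qquad\Big|n^{-d}\sum_j\nabla^2G_j\Big|\le C,
\]
and $\|\sum_ja_j\nabla G_j\|^2\ge|a|^2/(Cn)$ for every $a\in\R^{n^d}$.
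\end{lemma}

\begin{proof}
Let $\ell=1/(6dn)$. Fix a smooth probability density $\eta$ supported in $[-\frac1{12},\frac1{12}]$, and put $F(s)=\int(s-\ell y)_+\eta(y)\,dy$. Fix a cutoff $0\le\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on $Q'=[\frac14,\frac34]^d$. Write $x=(x_1,x')$. For $j=(p,q)\in\{0,\dots,n-1\}\times\{0,\dots,n-1\}^{d-1}$, define
\[
g_j(x)=F\big(x_1-\tfrac13-\ell p-2\ell\langle q,x'\rangle\big),\qquad G_j=\chi g_j .
\]
The $g_j$ are convex, and their values and gradients are bounded on $Q$ uniformly in $n$. This gives the first two bounds. For fixed $x$ and $q$, at most one $p$ has $\nabla^2g_{(p,q)}(x)\ne0$, and that Hessian is $O(1/\ell)=O(n)$. This gives the third.

For the last bound, put $X=\|\sum_ja_j\nabla G_j\|^2$ and $s=\sum_ja_j$. For $x'\in[0,1]^{d-1}$, each $\partial_1g_j$ equals $0$ when $x_1\le\frac14$ and equals $1$ when $x_1\ge\frac7{10}$. Integrating over $Q'\cap\{x_1\ge\frac7{10}\}$ shows that $s^2\lesssim X$. Let $\tilde a$ be $a$ with $s$ subtracted from one entry, and put $S=\sum_j\tilde a_j\partial_1g_j$. Then
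\[\int_{Q'}S^2\lesssim X,\qquad|a|^2\le2|\tilde a|^2+2s^2.\]
It therefore suffices to show that $\int_{Q'}S^2\gtrsim\ell|\tilde a|^2$.

Since $\tilde a$ sums to zero, $S(\cdot,x')$ is supported in $[\frac14,\frac34]$. Its Fourier transform $\hat S(\omega,x')=\int_\R S\,e^{-\mathrm i\omega x_1}dx_1$ satisfies
\[
|\hat S(\omega,x')|=\frac{|\hat\eta(\ell\omega)|}{|\omega|}\Big|\sum_qb_q(\omega)e^{-2\mathrm i\ell\omega\langle q,x'\rangle}\Big|,\qquad b_q(\omega)=\sum_p\tilde a_{(p,q)}e^{-\mathrm i\ell\omega p}.
\]
Restrict to $\omega\in[2\pi/\ell,4\pi/\ell]$. There $|\hat\eta(\ell\omega)|\ge\cos(\pi/3)=\frac12$. The sum over $q$ has period $\pi/(\ell\omega)\le\frac12$ in each coordinate of $x'$. So $[\frac14,\frac34]^{d-1}$ contains a cube of side at least $\frac14$ made of full periods, and the squared modulus of the sum has integral at least $4^{1-d}\sum_q|b_q(\omega)|^2$ over it. The range of $\omega$ is a full period of each $b_q$. Plancherel's theorem now gives
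\[
\int_{Q'}S^2\gtrsim\ell^2\sum_q\int_{2\pi/\ell}^{4\pi/\ell}|b_q(\omega)|^2d\omega=2\pi\ell\,|\tilde a|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
At the cost of a constant, assume $r\le1$. Put $t=\min\{r^{-1/2},k^{1/d}\}$. Let $N\in[2t,4t)$ be a power of two, and let $n=\lceil4k^{1/d}/N\rceil$. Then $4k^{1/d}\le Nn\le8k^{1/d}$.

Divide $Q$ into $N^d$ equal subcubes. Index them by the elements $b$ of a vector space over $\mathbb F_2$, and let $x_b$ be their lower corners. For $u\ne0$ in this space, let $w_{ub}\in\{0,1\}$ be the inner product of $u$ and $b$ modulo $2$. The sum $\sum_bw_{ub}w_{u'b}$ equals $N^d/2$ if $u=u'$, and $N^d/4$ otherwise. Consequently, for real numbers $a_u$,
\begin{equation}\label{eq:had}
\sum_b\Big(\sum_ua_uw_{ub}\Big)^2\ge\frac{N^d}4\sum_ua_u^2 .
\end{equation}
With $G_j$ from Lemma \ref{lem:ridge}, define
\[G_{j,u}(x)=N^{-2}\sum_bw_{ub}\,G_j(N(x-x_b)).\]
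There are $m=(N^d-1)n^d$ such functions, and $2k\le m\le8^dk$. Let $\bar G$ be their average. The copies in different subcubes have disjoint supports, so Lemma \ref{lem:ridge} and \eqref{eq:had} give
\begin{equation}\label{eq:tiled}
|\nabla G_{j,u}|\le\frac CN,\quad\nabla^2(G_{j,u}-\bar G)\succeq-2CI,\quad\Big\|\sum_{j,u}a_{j,u}\nabla G_{j,u}\Big\|^2\ge\frac{|a|^2}{4CN^2n}.
\end{equation}

Let $\alpha=\alpha_0N\sqrt r\le4\alpha_0$, where $\alpha_0>0$ is small in terms of $d$ and $M$. Let $\mu$ be uniform on $Q$, and define
\[
T_{j,u}=\id+\alpha\nabla(G_{j,u}-\bar G),\qquad\D_{j,u}=(T_{j,u})_\#\mu .
\]
Each $T_{j,u}$ is the gradient of a smooth uniformly convex function on $\R^d$, and is the identity outside a compact subset of $(0,1)^d$. So it is a diffeomorphism of $Q$ and an optimal map. For small $\alpha_0$, the atom $\D_{j,u}$ is smooth, positive, and at most $(1-2C\alpha)^{-d}\le M$. Moreover $c_{j,u}\le(2C\alpha/N)^2\le r$. The maps average to the identity, so the uniform code is exact by Theorem \ref{thm:error}.

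Let $\lam'$ be $k$-sparse, and let $a$ be $\lam'$ minus the uniform code. Then $|a|^2\ge(m-k)/m^2\ge1/(2m)$. By Theorem \ref{thm:error} and \eqref{eq:tiled},
\[
W_2^2(\bary(\D,\lam'),\mu)\ge\alpha^2\Big\|\sum_{j,u}a_{j,u}\nabla G_{j,u}\Big\|^2\gtrsim\frac r{nm}\gtrsim\frac{rt}{k^{1+1/d}}=\mathcal E(k,r).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:dense}}

The construction perturbs a familiar degeneracy: all couplings between a horizontal and a vertical measure have the same cost (compare \citealp[Figure 1]{carlier}). Our perturbations cancel for one choice of weights. When an atom is omitted they cannot cancel, and their sum restricts the coupling.

\begin{proof}
It suffices to treat $d=2$. Taking products with the uniform measure in the remaining coordinates preserves distances and commutes with barycenters.

\emph{The atoms.} Let $I=(\frac14,\frac34)$, and define
\[
a(x)=\min\{1,(2x-\tfrac12)_+\},\qquad b(x)=2x-a(x).
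\]
On $I$ we have $a'=2$ and $b=\frac12$. Outside $\bar I$ we have $a'=0$ and $b'=2$. Put $H(x,y)=(a(x),b(y))$ and $V(x,y)=(b(x),a(y))$. Then $H+V=2\,\id$ and $\|H-\id\|_{L^2(\mu)}^2=\frac1{24}$.

Fix a smooth $\chi\ge0$ that is positive exactly on $(\frac14,\frac12)$. Fix $\omega\in C_c^\infty((0,1))$ with $\omega(y)=y$ on $I$. Let $g_j(x)=\chi(x)x^j$ for $1\le j\le m-2$, and let $g_{m-1}=-\sum_{j\le m-2}g_j$. For small $\varepsilon>0$ and $\kappa=\varepsilon^{3/2}$, define
\[
T_j=(1-\kappa)H+\kappa\,\id+\varepsilon\nabla\big(g_j(x)\omega(y)\big)\quad(j<m),\qquad T_m=(1-\kappa)V+\kappa\,\id,
\]
and let $\D_j=(T_j)_\#\mu$. In what follows, $O(\cdot)$ may depend on $m$.

The perturbation affects the Jacobian only for $x\in(\frac14,\frac12)$. There the first diagonal entry is $2-\kappa+O(\varepsilon)$, and the off-diagonal entries are $O(\varepsilon)$. The second diagonal entry is $\kappa$ for $y\in I$, and $2-\kappa+O(\varepsilon)$ for $y\notin\bar I$. Since $\varepsilon^2\ll\kappa$, each $T_j$ is the bi-Lipschitz gradient of a uniformly convex function on $\R^2$. Outside a compact subset of $(0,1)^2$ it agrees with a product homeomorphism that preserves $Q$, so $T_j(Q)=Q$. Each atom is thus bounded above and away from zero on $Q$.

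The code with $\lambda_m=\frac12$ and $\lambda_j=\frac1{2(m-1)}$ for $j<m$ has $\sum_j\lambda_jT_j=\id$, so it is exact by Theorem \ref{thm:error}. As $\varepsilon\to0$, every $c_j$ tends to $\frac1{24}$. It remains to prove the distance bound for all small $\varepsilon$.

\emph{A limiting coupling.} Suppose instead that, along a sequence $\varepsilon\to0$, there are codes $\lam^\varepsilon$ with a zero entry whose barycenters $\nu^\varepsilon$ satisfy $W_2(\nu^\varepsilon,\mu)<\frac1{500}$. Let $Y^\varepsilon\sim\nu^\varepsilon$. For every $j$, let $X_j^\varepsilon$ be the image of $Y^\varepsilon$ under the optimal map to $\D_j$, and put $Z_j^\varepsilon=T_j^{-1}(X_j^\varepsilon)\sim\mu$. Pass to a subsequence along which $\lam^\varepsilon\to\lam$ and the joint laws converge. Denote the limiting variables by $Y$, $X_j$ and $Z_j$.

The code $\lam$ has a zero entry. We have $X_j=H(Z_j)$ for $j<m$ and $X_m=V(Z_m)$, and every pair $(Y,X_j)$ is an optimal coupling. With $t=1-\lambda_m$, the law of $Y$ is a barycenter of $H_\#\mu$ and $V_\#\mu$ with weights $t$ and $1-t$. The left inequality of Theorem \ref{thm:error}, which has no constant, gives in the limit
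\begin{equation}\label{eq:t}
|2t-1|\,\|H-\id\|_{L^2(\mu)}\le\tfrac1{500}.
\end{equation}
In particular, $0<t<1$.

The measures $H_\#\mu$ and $V_\#\mu$ are products, so the minimal barycenter cost is the sum of the two one-dimensional minima. Each coordinate of $Y$ must then be the corresponding one-dimensional barycenter, and must be optimally coupled with that coordinate of every $X_j$. These barycenters have the strictly increasing quantile functions $ta+(1-t)b$ and $tb+(1-t)a$. Hence there are uniform variables $\xi,\upsilon$ with
\[
Y=(tH+(1-t)V)(\xi,\upsilon),\qquad X_j=H(\xi,\upsilon)\ \ (j<m),\qquad X_m=V(\xi,\upsilon).
\]
By \eqref{eq:t}, $Y$ is within $\frac1{500}$ of $(\xi,\upsilon)$ in $L^2$. So the law of $(\xi,\upsilon)$ is within $\frac1{250}$ of $\mu$ in $W_2$.

Write $Z_j=(x_j,y_j)$. On the event $(\xi,\upsilon)\in I^2$, the identities above force $x_j=\xi$ for $j<m$ and $y_m=\upsilon$. They also force all the $Z_j$ to lie in $\bar I^2$. Since each $Z_j$ is uniform, they lie in $I^2$ almost surely on this event.

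\emph{Monotonicity.} Let $\psi_j$ be the potentials of $\nu^\varepsilon$. By \eqref{eq:AC}, for all points $p_j$,
\[\sum_j\lambda_j^\varepsilon\psi_j^*(p_j)\ge\tfrac12\Big|\sum_j\lambda_j^\varepsilon p_j\Big|^2,\]
where the sums run over nonzero weights. Equality holds almost surely at $p_j=X_j^\varepsilon$. Take two independent realizations and exchange their $m$th entries, which leaves the total of the two left sides unchanged. Since $\lambda^\varepsilon_m>0$ for small $\varepsilon$, we obtain
\[
\Big\langle\sum_{j<m}\lambda_j^\varepsilon\big(T_j(z_j)-T_j(z_j')\big),\ T_m(z_m)-T_m(z'_m)\Big\rangle\ge0 .
\]
By continuity this holds for all $(z_j)$ and $(z_j')$ in the support of $(Z_j^\varepsilon)_{j=1}^m$. If all the points $z_j=(x_j,y_j)$ and $z_j'=(x_j',y_j')$ lie in $I^2$, the inner product equals
\[
2\varepsilon\,(y_m-y_m')\sum_{j<m}\lambda_j^\varepsilon\big(g_j(x_j)-g_j(x_j')\big)+O(\kappa).
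\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. Every point in the support of the limit law is a limit of support points, and $I^2$ is open. With $g=\sum_{j<m}\lambda_jg_j$, we find that
\begin{equation}\label{eq:mono}
(\upsilon-\upsilon')\big(g(\xi)-g(\xi')\big)\ge0
\end{equation}
for almost all pairs of independent realizations $(\xi,\upsilon),(\xi',\upsilon')$ in $I^2$.

\emph{The contradiction.} Consider the boxes
\[
B_-=(\tfrac12,\tfrac34)\times(\tfrac14,\tfrac25),\qquad B_0=(\tfrac14,\tfrac12)\times(\tfrac25,\tfrac35),\qquad B_+=(\tfrac12,\tfrac34)\times(\tfrac35,\tfrac34).
\]
In each box, a set of area at least $0.17\cdot0.07$ lies at distance at least $0.04$ from the complement. A measure that gives no mass to one of the boxes is therefore at distance at least $0.04\sqrt{0.0119}>\frac1{250}$ from $\mu$. So $(\xi,\upsilon)$ lies in each box with positive probability.

The function $g$ vanishes on $(\frac12,\frac34)$. Comparing $B_0$ with $B_-$ and with $B_+$ in \eqref{eq:mono} gives $g(\xi)=0$ almost surely on the event $(\xi,\upsilon)\in B_0$. However, $0<t<1$ and $\lam$ has a zero entry, so $\lambda_1,\dots,\lambda_{m-1}$ are not all equal. Therefore
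\[g(x)=\chi(x)\sum_{j\le m-2}(\lambda_j-\lambda_{m-1})x^j\]
has only finitely many zeros in $(\frac14,\frac12)$. This contradicts the fact that $\xi$ is uniform.
\end{proof}

\end{document}
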